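\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\htn}{\wh{\theta}_n}
\newcommand{\hrn}{\wh{\rho}_n}
\newcommand{\hdn}{\wh{D}_n}
\newcommand{\ts}{\theta^{*}}
\newcommand{\rs}{\rho^{*}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\liml}{\overset{\mathcal{L}}{\longrightarrow}}
\newcommand{\as}{\qquad\textnormal{a.s.}}

\begin{document}

\title[A short proof for the Durbin-Watson statistic]
{A short proof of the limit theorems for the Durbin-Watson statistic
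of a first-order autoregressive process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the limit theorems of Bercu and Pro\"ia for a first-order
autoregression whose noise is itself autoregressive of order one. Two identities involving the
backward residuals reduce both least squares estimators and the Durbin-Watson statistic to a pair
of orthogonal martingales with stationary increments. The almost sure convergence, the joint
asymptotic normality, the quadratic strong law and the law of iterated logarithm then follow
together, and the limiting covariance is read off directly. The fourth moment assumed in the
original work is used only for the law of iterated logarithm. We end with the associated tests for
residual autocorrelation.
\end{abstract}

\maketitle

\section{INTRODUCTION}

The statistic of Durbin and Watson \cite{DW} is the classical tool for detecting serial correlation
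in the errors of a regression. Malinvaud \cite{Mal} and Nerlove and Wallis \cite{NW} found that it
is misleading when a lagged response is among the regressors, and Durbin \cite{Dur70} designed
corrected tests for that situation. Bercu and Pro\"ia \cite{BP} described its asymptotic behavior
in the model
\begin{equation}
\label{AR}
X_n=\theta X_{n-1}+\veps_n,\qquad \veps_n=\rho\veps_{n-1}+V_n\qquad (n\geq 1)
\end{equation}
for all $|\theta|<1$ and $|\rho|<1$. Their work was carried over to higher orders by Pro\"ia
\cite{P1}, \cite{P2}, to adaptive tracking by Bercu, Portier and Vazquez \cite{BPV}, and to
moderate deviations by Bitseki Penda, Djellout and Pro\"ia \cite{BDP}. The main result of \cite{BP}
is the joint asymptotic normality of the least squares estimators $\htn$ and $\hrn$, which gives
that of the Durbin-Watson statistic $\hdn$. It is proved under a fourth moment assumption, by
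expanding the numerator and the denominator of $\hrn$ around their limits in terms of two
correlated martingales, and then multiplying out a product of three matrices. The almost sure
rates require a further calculation.

Our aim is to obtain these results without such expansions. We keep the random coefficient $\htn$
in place and introduce the backward residual $\htn X_{k-1}-X_{k-2}$. Up to boundary terms, it is
orthogonal to the regressor $X_{k-1}$, just as the ordinary residual is. Three scalar products then
show that $\htn$ and $\hrn-\theta\rho\,\htn$ are governed by orthogonal martingales. After
comparison with the stationary solution of \eqref{AR}, these martingales have stationary
increments, so that there is no Lindeberg condition to check. Besides the ergodic theorem, we use
only three classical theorems on general martingales, stated in Section A.3. No result of \cite{BP}
and no limit theorem for autoregressive estimators or sample autocorrelations is assumed.

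Several ingredients are borrowed. Pairing forward and backward residuals is the idea behind the
recursion of Levinson \cite{Lev} and Durbin \cite{Dur60}. In that language, $-\hrn$ is essentially
the product of the first two sample partial autocorrelations, whose asymptotic covariance was
studied by Kay and Makhoul \cite{KM} through the Cram\'er-Rao bound. The stationary solution and
its Yule-Walker equations already serve in \cite{P2} to identify the limits. Finally, Anderson and
Walker \cite{AW} showed that sample autocorrelations of linear processes can be asymptotically
normal with a finite variance only. Their theorem and the delta method would give another route to
the asymptotic normality below, but not to the almost sure rates.

The plan is the following. Throughout, we write
\begin{equation}
\label{LIMITS}
b=\theta\rho,\qquad \ts=\frac{\theta+\rho}{1+b},\qquad \rs=b\,\ts,\qquad D^{*}=2(1-\rs).
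\end{equation}
Section 2 states the results on $\htn$ and $\hrn$. Section 3 concerns $\hdn$ and the tests built
on it, and Section 4 concludes. Appendix A contains the whole proof of the limit theorems, and
Appendix B deduces the tests. Numbered references to \cite{BP} follow its arXiv version.

\section{ON THE AUTOREGRESSIVE AND SERIAL CORRELATION PARAMETERS}

The variables $V_n$ in \eqref{AR} are independent and identically distributed, with mean zero and
variance $0<\sigma^2<\infty$. The initial values $X_0$ and $\veps_0$ are any real random variables.
The estimators under study are
\begin{equation}
\label{EST}
\htn=\frac{\sum_{k=1}^nX_kX_{k-1}}{\sum_{k=1}^nX_{k-1}^2},\qquad
\hrn=\frac{\sum_{k=1}^n\wh{\veps}_k\wh{\veps}_{k-1}}{\sum_{k=1}^n\wh{\veps}_{k-1}^{\,2}},
\end{equation}
where $\wh{\veps}_0=X_0$ and $\wh{\veps}_k=X_k-\htn X_{k-1}$ for $1\leq k\leq n$. Almost surely, the
denominators vanish for at most finitely many $n$, and any value may be assigned to the estimators
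for those $n$. We begin with their limits.

\begin{thm}
\label{T_AS}
Almost surely, $\htn\to\ts$ and $\hrn\to\rs$.
\end{thm}

To describe the fluctuations, note that $1-(\ts)^2=(1-\theta^2)(1-\rho^2)/(1+b)^2>0$ and set
\begin{equation}
\label{VAR}
\sigma_\theta^2=\frac{1-b}{1+b}\big(1-(\ts)^2\big),\qquad
\kappa^2=(\ts)^2(1-b^2),\qquad
\sigma_\rho^2=b^2\sigma_\theta^2+\kappa^2.
\end{equation}

\begin{thm}
\label{T_CLT}
The two estimators are jointly asymptotically normal,
\begin{equation*}
\sqrt{n}\begin{pmatrix}\htn-\ts\\ \hrn-\rs\end{pmatrix}\liml\cN(0,\Gamma),
\qquad
\Gamma=\begin{pmatrix}\sigma_\theta^2&b\sigma_\theta^2\\ b\sigma_\theta^2&\sigma_\rho^2\end{pmatrix}.
\end{equation*}
\end{thm}

\begin{rem}
\label{R_GAMMA}
In the original parameters, \eqref{VAR} gives the variances of \cite{BP},
\begin{align*}
\sigma_\theta^2&=\frac{(1-\theta^2)(1-\theta\rho)(1-\rho^2)}{(1+\theta\rho)^3},\\
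\sigma_\rho^2&=\frac{1-\theta\rho}{(1+\theta\rho)^3}
\Big((\theta\rho)^2(1-\theta^2)(1-\rho^2)+(\theta+\rho)^2(1+\theta\rho)^2\Big).
\end{align*}
The theorem says that $\sqrt n(\htn-\ts)$ and $\sqrt n(\hrn-b\htn)$ have independent Gaussian
limits, of variances $\sigma_\theta^2$ and $\kappa^2$. In particular,
$\det\Gamma=\sigma_\theta^2\kappa^2$ vanishes exactly when $\theta=-\rho$.
\end{rem}

We turn to the almost sure rates. Given $v\geq0$, we say that a sequence $(W_n)$ obeys the
\emph{quadratic strong law} with variance $v^2$ if
\begin{equation}
\label{QSL}
\lim_{n\to\infty}\frac{1}{\log n}\sum_{k=1}^nW_k^2=v^2\as
\end{equation}
and that it obeys the \emph{law of iterated logarithm} with variance $v^2$ if
\begin{equation}
\label{LIL}
\limsup_{n\to\infty}\sqrt{\frac{n}{2\log\log n}}\,W_n
=-\liminf_{n\to\infty}\sqrt{\frac{n}{2\log\log n}}\,W_n=v\as
\end{equation}

\begin{thm}
\label{T_RATES}
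The sequences $(\htn-\ts)$ and $(\hrn-\rs)$ obey the quadratic strong law with respective variances
$\sigma_\theta^2$ and $\sigma_\rho^2$. If $\dE[V_1^4]<\infty$, they also obey the law of iterated
logarithm with the same variances.
\end{thm}

\begin{proof}
See Appendix A for all three theorems.
\end{proof}

\section{ON THE DURBIN-WATSON STATISTIC}

The same four properties hold for
\begin{equation}
\label{DW}
\hdn=\frac{\sum_{k=1}^n(\wh{\veps}_k-\wh{\veps}_{k-1})^2}{\sum_{k=0}^n\wh{\veps}_k^{\,2}}.
\end{equation}

\begin{thm}
\label{T_DW}
Let $\sigma_D^2=4\sigma_\rho^2$. Then $\hdn\to D^{*}$ almost surely and
$$\sqrt n\,\big(\hdn-D^{*}\big)\liml\cN(0,\sigma_D^2).$$
Moreover, $(\hdn-D^{*})$ obeys the quadratic strong law and, if $\dE[V_1^4]<\infty$, the law of
iterated logarithm, both with variance $\sigma_D^2$.
\end{thm}

\begin{rem}
The four theorems above contain Theorems 2.1--2.3, 3.1--3.3 and 4.1--4.3 of \cite{BP}, where the
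fourth moment is also assumed for the asymptotic normality and the quadratic strong law.
\end{rem}

The bilateral tests of \cite{BP} follow, again with a finite variance only. Let $\chi^2$ denote the
chi-square law with one degree of freedom, and let
$r_n=\sum_{k=2}^nX_kX_{k-2}/\sum_{k=2}^nX_{k-2}^2$. In a test statistic, a positive number divided
by zero is read as $+\infty$.

\begin{thm}
\label{T_TEST1}
If $\rho=0$ and $\theta\neq0$, the first of the two statistics
$$
\frac{n}{4\htn^{\,2}}\big(\hdn-2\big)^2,\qquad
\frac{n(1-r_n)}{4r_n^2(1+r_n)}\big(\hdn-2\big)^2
$$
converges in law to $\chi^2$. If $\theta=-\rho\neq0$, the second one does. If
$\theta\rho(\theta+\rho)\neq0$, both tend to $+\infty$ almost surely.
\end{thm}

To test a general value $\rho_0$ with $|\rho_0|<1$, put $\wt\theta_n=\htn+\hrn-\rho_0$,
$c_n=\rho_0\wt\theta_n$ and
$$
\wt D_n=2-\frac{2c_n(\htn+\hrn)}{1+c_n},\qquad
T_n=\frac{n}{\wh\tau_n^{\,2}}\big(\hdn-\wt D_n\big)^2,
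$$
where
\begin{equation}
\label{TAU}
\wh\tau_n^{\,2}=\frac{4(1-c_n)}{(1+c_n)^3}
\Big[\rho_0^2\htn^{\,2}(1-\wt\theta_n^{\,2})(1-\rho_0^2)
+(1-\rho_0\htn)^2(\wt\theta_n+\rho_0)^2\Big].
\end{equation}
This is the statistic of \cite[Theorem 4.5]{BP}, as we check in Section B.2.

\begin{thm}
\label{T_TEST2}
Let $\theta\neq-\rho$. If $\rho=\rho_0$, then $T_n\liml\chi^2$. If $\rho\neq\rho_0$,
$\theta\neq\rho_0$ and $\rho_0(\theta+\rho-\rho_0)\neq-1$, then $|T_n|\to\infty$ almost surely. If
in addition $|\theta+\rho-\rho_0|\leq1$, then $T_n\to+\infty$ almost surely.
\end{thm}

\begin{rem}
Theorem 4.5 of \cite{BP} asserts that $T_n\to+\infty$ whenever $\rho\neq\rho_0$ and
$\theta\notin\{\rho_0,-\rho\}$. This needs a correction, because $\wh\tau_n^{\,2}$ may have a
negative limit. For $\theta=\rho=1/2$ and $\rho_0=-3/4$, we have $c_n\to-21/16$, while the bracket
in \eqref{TAU} tends to $64/25-2079/6400>0$. In this example $T_n\to-\infty$ almost surely.
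\end{rem}

\begin{proof}
See Appendix A for Theorem \ref{T_DW} and Appendix B for the tests.
\end{proof}

\section{CONCLUSION}

The asymptotic theory of $\htn$, $\hrn$ and $\hdn$ rests on the three relations of Lemma
\ref{L_MAIN} below. They explain why $\rs=\theta\rho\,\ts$, why $\sigma_\rho^2$ is a sum of two
squares, and why $\Gamma$ is singular when $\theta=-\rho$. One argument covers all $|\theta|<1$ and
$|\rho|<1$, including the singular case. The fourth moment only serves to discard the boundary
terms $X_n^2$ and $X_{n-1}^2$ in the law of iterated logarithm. Since backward residuals exist at
every order, it would be natural to try the same approach on the models of \cite{P1} and \cite{P2}.

\section*{Appendix A}
\begin{center}
{\small PROOFS OF THE LIMIT THEOREMS}
\end{center}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{lem}{0}

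The symbols $O$ and $o$ are meant almost surely, and the implied constants may be random.

\subsection*{A.1. The stationary solution}

Eliminating $\veps_k$ from \eqref{AR} gives, for $k\geq2$,
\begin{equation}
\label{AR2}
V_k=X_k-(1+b)\ts X_{k-1}+bX_{k-2}.
\end{equation}
Enlarging the probability space if necessary, extend $(V_k)$ to an independent and identically
distributed sequence indexed by $\dZ$. Let $\cF_k=\sigma(V_j,\,j\leq k)$ and
$$Y_k=\sum_{i,j\geq0}\theta^i\rho^jV_{k-i-j}.$$
The series converges almost surely and in $L^2$, and also in $L^4$ if $\dE[V_1^4]<\infty$. The
sequence $(Y_k,V_k)$ is stationary and ergodic, being a fixed function of the shifts of $(V_k)$, and
$(Y_k)$ satisfies \eqref{AR2} for all $k\in\dZ$. Hence $X_k-Y_k$ solves the homogeneous recurrence
with characteristic roots $\theta$ and $\rho$, and is $O(q^k)$ for any
$\max(|\theta|,|\rho|)<q<1$. As $\sum_{k\geq0}q^k(|Y_k|+|V_k|)$ has finite expectation, it follows
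that for $j=0,1,2$,
\begin{equation}
\label{COUPLING}
\sum_{k=2}^n(X_kX_{k-j}-Y_kY_{k-j})=O(1),\qquad \sum_{k=2}^nV_k(X_{k-j}-Y_{k-j})=O(1).
\end{equation}

Let $\ell=\dE[Y_0^2]$. Multiplying the recurrence for $(Y_k)$ by $Y_{k-1}$ and taking expectations,
we get $\dE[Y_1Y_0]=\ts\ell$. Therefore $B_k=\ts Y_{k-1}-Y_{k-2}$ is orthogonal to $Y_{k-1}$, and
has the same variance $m=(1-(\ts)^2)\ell$ as $Y_k-\ts Y_{k-1}$. The recurrence also reads
$Y_k-\ts Y_{k-1}=bB_k+V_k$, so that $m=b^2m+\sigma^2$. Thus $m$ and $\ell$ are positive,
$\sigma^2/m=1-b^2$, and \eqref{VAR} becomes
\begin{equation}
\label{VAR2}
\sigma_\theta^2=\frac{\sigma^2}{(1+b)^2\ell},\qquad \kappa^2=\frac{\sigma^2(\ts)^2}{m}.
\end{equation}

For any integrable stationary ergodic sequence $(U_k)$, we have
\begin{equation}
\label{ERG}
\frac1n\sum_{k=1}^nU_k\to\dE[U_1],\qquad \frac{U_n}{n}\to0,\qquad
\frac1{\log n}\sum_{k=1}^n\frac{U_k}{k}\to\dE[U_1]\as
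\end{equation}
The first limit is the ergodic theorem. The other two follow from it by differencing and by
summation by parts. From \eqref{COUPLING} and \eqref{ERG},
\begin{equation}
\label{LLN}
s_n:=\frac1n\sum_{k=1}^nX_{k-1}^2\to\ell,\qquad \htn\to\ts,\qquad
m_n:=(1-\htn^{\,2})s_n\to m\as
\end{equation}

\subsection*{A.2. The backward residuals and the proof of Theorem \ref{T_AS}}

Let $\delta_n=(1+Y_n^2+Y_{n-1}^2)/n$, which tends to zero almost surely by \eqref{ERG}. We write
$u_n\simeq w_n$ when $u_n-w_n=O(\delta_n)$. Such relations may be added, and multiplied by almost
surely bounded sequences. Since $X_k-Y_k$ is bounded, $X_iX_j/n\simeq0$ for
$i,j\in\{0,1,n-1,n\}$.

For vectors indexed by $2\leq k\leq n$, put $\ip{y}{z}=n^{-1}\sum_{k=2}^ny_kz_k$ and
$\|y\|^2=\ip{y}{y}$. We use $V=(V_k)$ together with the regressor, the residual, the lagged
residual and the backward residual,
$$
x_k=X_{k-1},\quad e_k=X_k-\htn X_{k-1},\quad f_k=X_{k-1}-\htn X_{k-2},\quad
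g_k=\htn X_{k-1}-X_{k-2}.
$$

\begin{lem}
\label{L_MAIN}
We have
\begin{equation}
\label{MAIN}
\htn-\ts\simeq\frac{\ip{V}{x}}{(1+b)s_n},\qquad
\hrn-b\htn\simeq\frac{\htn\ip{V}{g}}{m_n},\qquad
\hdn\simeq2(1-\hrn).
\end{equation}
\end{lem}

\begin{proof}
Each of the vectors $(X_k)$, $(X_{k-1})$, $(X_{k-2})$ has squared norm $\simeq s_n$. By the
definition of $\htn$, the scalar product of the middle one with either of the others is
$\simeq\htn s_n$. Hence
\begin{equation}
\label{ORTH}
\ip{e}{x}\simeq\ip{g}{x}\simeq0,\qquad \|e\|^2\simeq\|f\|^2\simeq\|g\|^2\simeq m_n.
\end{equation}
In particular $\ip{e}{f}$ is bounded. As $m_n\to m>0$ and $\wh{\veps}_0,\wh{\veps}_1$ are bounded
in $n$, the definitions \eqref{EST} and \eqref{DW} give $\hrn\simeq\ip{e}{f}/m_n$ and
$\hdn\simeq\|e-f\|^2/m_n\simeq2(1-\hrn)$.

Now \eqref{AR2} and the definitions of the four vectors give the exact identities
\begin{equation*}
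V=e-bg+(1+b)(\htn-\ts)\,x,\qquad f=\htn\,g+(1-\htn^{\,2})\,x.
\end{equation*}
Take the scalar product of the first with $x$ and with $g$, and of the second with $e$. By
\eqref{ORTH},
$$
\ip{V}{x}\simeq(1+b)(\htn-\ts)s_n,\qquad
\ip{V}{g}\simeq\ip{e}{g}-bm_n,\qquad
\ip{e}{f}\simeq\htn\ip{e}{g}.
$$
The first relation is the claim on $\htn$. The other two yield
$m_n\hrn\simeq\htn(bm_n+\ip{V}{g})$, which is the claim on $\hrn$.
\end{proof}

Consider the $(\cF_n)$-martingales
$$M_n=\sum_{k=1}^nY_{k-1}V_k,\qquad N_n=\sum_{k=1}^nB_kV_k.$$
By \eqref{COUPLING}, $\ip{V}{x}\simeq M_n/n$ and $\ip{V}{g}\simeq(N_n+(\htn-\ts)M_n)/n$. Call a
sequence \emph{negligible} if it has the form $o(1)M_n/n+o(1)N_n/n+O(\delta_n)$. Inserting the
limits \eqref{LLN} in \eqref{MAIN}, we obtain
\begin{equation}
\label{LIN}
\htn-\ts=\frac{1}{(1+b)\ell}\,\frac{M_n}{n}+R_n,\qquad
\hrn-b\htn=\frac{\ts}{m}\,\frac{N_n}{n}+R_n',
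\end{equation}
with $(R_n)$ and $(R_n')$ negligible. By \eqref{ERG}, $M_n/n$ and $N_n/n$ tend to zero almost
surely. Hence $\hrn\to b\ts=\rs$, and Theorem \ref{T_AS} is proved. \qed

\subsection*{A.3. Proof of Theorems \ref{T_CLT}, \ref{T_RATES} and \ref{T_DW}}

We rely on the following classical facts about a martingale $L_n=d_1+\cdots+d_n$ with respect to a
filtration $(\cF_n)$.
\begin{enumerate}
\item[(i)] If $(d_k)$ is stationary and ergodic with $\dE[d_1^2]=v^2<\infty$, then
$L_n/\sqrt n\liml\cN(0,v^2)$ (Billingsley \cite{Bil}, Ibragimov \cite{Ibr}).
\item[(ii)] Under the same assumptions, $(L_n/n)$ obeys \eqref{LIL} (Stout \cite{Sto}).
\item[(iii)] Without these assumptions, $L_n$ converges almost surely on the event where
$\sum_k\dE[d_k^2|\cF_{k-1}]$ is finite \cite[Theorem 2.17]{HH}.
\end{enumerate}
Quadratic strong laws for martingales are well known, see \cite{Ber} and \cite{Maa}. The version we
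need follows quickly from (ii) and (iii) by the usual summation by parts.

\begin{lem}
\label{L_QSL}
Under the assumptions of \textnormal{(i)}, $(L_n/n)$ obeys \eqref{QSL}.
\end{lem}

\begin{proof}
Since $L_0=0$ and $L_k^2-L_{k-1}^2=d_k^2+2L_{k-1}d_k$,
$$
\sum_{k=1}^n\frac{L_k^2}{k(k+1)}
=\sum_{k=1}^n\frac{d_k^2}{k}-\frac{L_n^2}{n+1}+2\sum_{k=1}^n\frac{L_{k-1}d_k}{k}.
$$
On the right, the first term is $v^2\log n+o(\log n)$ by \eqref{ERG}, and the second is
$O(\log\log n)$ by (ii). Again by (ii),
$$
\sum_{k\geq3}\frac{L_{k-1}^2\,\dE[d_k^2|\cF_{k-1}]}{(k\log k)^2}
\leq C\sum_{k\geq3}\frac{\log\log k}{k(\log k)^2}\,\dE[d_k^2|\cF_{k-1}]\as
$$
with $C$ a finite random variable, and the last series has finite expectation. By (iii),
$\sum_{k\geq3}L_{k-1}d_k/(k\log k)$ converges almost surely, so the third term is $o(\log n)$ by
Kronecker's lemma. As $k(k+1)\sim k^2$, the lemma follows.
\end{proof}

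The increments of $(M_n)$ and $(N_n)$ are jointly stationary and ergodic. They are square-integrable
because $V_k$ is independent of $\cF_{k-1}$. So (i), (ii) and Lemma \ref{L_QSL} apply to every
linear combination of these two martingales.

Fix real numbers $\alpha,\beta$ and let
$$W_n=\alpha(\htn-\ts)+\beta(\hrn-\rs)=(\alpha+b\beta)(\htn-\ts)+\beta(\hrn-b\htn).$$
By \eqref{LIN}, $W_n=L_n/n+\eta_n$, where $(\eta_n)$ is negligible and
$$L_n=\frac{\alpha+b\beta}{(1+b)\ell}\,M_n+\frac{\beta\ts}{m}\,N_n.$$
Since $Y_{k-1}$ and $B_k$ are orthogonal with variances $\ell$ and $m$, \eqref{VAR2} shows that the
increments of $(L_n)$ have variance
\begin{equation}
\label{QF}
v^2=(\alpha+b\beta)^2\sigma_\theta^2+\beta^2\kappa^2=(\alpha,\beta)\,\Gamma\,(\alpha,\beta)'.
\end{equation}
It remains to see that a negligible sequence affects none of the three limit laws.

\smallskip
\noindent\emph{Asymptotic normality.} The sequences $M_n/\sqrt n$ and $N_n/\sqrt n$ are bounded in
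$L^2$, and $\dE[\sqrt n\,\delta_n]=(1+2\ell)/\sqrt n$. Hence $\sqrt n\,\eta_n\to0$ in probability,
and (i) gives $\sqrt n\,W_n\liml\cN(0,v^2)$.

\smallskip
\noindent\emph{Quadratic strong law.} By \eqref{ERG}, $\delta_n\to0$ and
$\sum_{k\leq n}\delta_k=O(\log n)$, so that $\sum_{k\leq n}\delta_k^2=o(\log n)$. Together with
Lemma \ref{L_QSL} for $(M_n)$ and $(N_n)$, this gives $\sum_{k\leq n}\eta_k^2=o(\log n)$. By Lemma
\ref{L_QSL} for $(L_n)$ and the triangle inequality for the Euclidean norm, $(W_n)$ obeys
\eqref{QSL}.

\smallskip
\noindent\emph{Law of iterated logarithm.} If $\dE[V_1^4]<\infty$, then $Y_n^4/n\to0$ almost surely
by \eqref{ERG}, whence $\sqrt n\,\delta_n\to0$. Together with (ii) for $(M_n)$ and $(N_n)$, this
gives $\sqrt n\,\eta_n=o(\sqrt{\log\log n})$. By (ii) for $(L_n)$, $(W_n)$ obeys \eqref{LIL}.

\smallskip
Theorem \ref{T_CLT} follows by the Cram\'er-Wold device, and Theorem \ref{T_RATES} by taking
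$(\alpha,\beta)=(1,0)$ and $(0,1)$. Finally, $\hdn-D^{*}\simeq-2(\hrn-\rs)$ by Lemma \ref{L_MAIN}.
So $\hdn\to D^{*}$ almost surely, and the rest of Theorem \ref{T_DW} is the case
$(\alpha,\beta)=(0,-2)$, with one more term $O(\delta_n)$ in $\eta_n$. \qed

\section*{Appendix B}
\begin{center}
{\small PROOFS OF THE TESTING RESULTS}
\end{center}
\setcounter{section}{2}
\setcounter{equation}{0}

\subsection*{B.1. Proof of Theorem \ref{T_TEST1}}

Multiply the recurrence for $(Y_k)$ by $Y_{k-2}$ and take expectations. With \eqref{COUPLING} and
\eqref{ERG}, this shows that $r_n$ converges almost surely to $(\ts)^2-b(1-(\ts)^2)$, which lies
strictly between $-1$ and $1$. Each statistic therefore has the form $n(\hdn-2)^2/v_n$, where $v_n$
is eventually nonnegative and has a finite limit. Under the respective null hypotheses, $D^{*}=2$
and this limit is $4\theta^2$ or $4b^2(1-b)/(1+b)$. In both cases it is positive and equal to
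$\sigma_D^2$ by \eqref{VAR}, so Theorem \ref{T_DW} and Slutsky's lemma apply. If
$\theta\rho(\theta+\rho)\neq0$, then $\hdn\to D^{*}\neq2$ and both statistics tend to $+\infty$.
\qed

\subsection*{B.2. Proof of Theorem \ref{T_TEST2}}

We first compare \eqref{TAU} with \cite[(4.15)]{BP}. There, $\wh\tau_n^{\,2}$ is $4/(1+c_n)^2$ times
the quadratic form \eqref{QF}, with $(\theta,\rho)$ replaced by $(\wt\theta_n,\rho_0)$, evaluated at
$\alpha=-\rho_0\htn-c_n$ and $\beta=1-\rho_0\htn$. Since $\alpha+c_n\beta=-\rho_0\htn(1+c_n)$, the
two definitions agree.

Almost surely, $\wt\theta_n\to\theta+\rho-\rho_0$. In all the cases considered, the limit of $c_n$
differs from $-1$, so $\wh\tau_n^{\,2}$ has a finite limit. By Lemma \ref{L_MAIN},
$$\hdn-\wt D_n\simeq-\frac{2(\hrn-c_n\htn)}{1+c_n}.$$
Let $u_n=\htn-\ts$ and $w_n=\hrn-b\htn$. Then $c_n=\rho_0(\theta+\rho-\rho_0+(1+b)u_n+w_n)$, and
therefore
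\begin{equation}
\label{TESTID}
\hrn-c_n\htn=(\theta-\rho_0)(\rho-\rho_0)\htn-\rho_0(1+b)\htn u_n+(1-\rho_0\htn)w_n.
\end{equation}
If $\rho=\rho_0$, the first term vanishes and $c_n\to b$. By Remark \ref{R_GAMMA},
$\sqrt n(\hdn-\wt D_n)$ converges in law to a centered Gaussian variable of variance
$$4\rho_0^2(\ts)^2\sigma_\theta^2+\frac{4(1-\rho_0\ts)^2\kappa^2}{(1+b)^2}.$$
This is the limit of \eqref{TAU}, and it is positive because $\ts\neq0$. Hence $T_n\liml\chi^2$.
If $\rho\neq\rho_0$ and $\theta\neq\rho_0$, then \eqref{TESTID} tends to
$(\theta-\rho_0)(\rho-\rho_0)\ts\neq0$, so $|T_n|\to\infty$ almost surely. When
$|\theta+\rho-\rho_0|\leq1$, the limit of \eqref{TAU} is positive, which gives the last assertion.
\qed

\end{document}
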